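# One Unit Root but Not Two: Limits of Time-Uniform Approximation of Bayesian Filters by Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one recurrent neural network can approximate a Bayesian filter for all time. We show that the usual stationarity hypothesis can be relaxed to allow one stochastic trend, but not two. For linear-Gaussian models the answer is complete. Every Lipschitz statistic can be approximated uniformly in time if and only if the signal matrix has no eigenvalue outside the unit circle and at most one, with multiplicity, on it. In every other case, including the planar random walk, there is a smooth bounded statistic that the optimal filter estimates almost perfectly, while every network eventually does almost no better than a constant. For unstable signals we also find the exact exponential rate at which network size must grow with the horizon.

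## 1 INTRODUCTION

A filter estimates a statistic $\rho(X_t)$ of a hidden signal from the observations $Y_1,\dots,Y_t$. Filters are usually run indefinitely, so an approximation is most useful when its error is bounded uniformly in $t$.

Bishop and Bonilla (2023) study this question for recurrent neural networks (RNNs) with ReLU activations. On a finite horizon they need only square integrability, but their network grows with the horizon. Their time-uniform theorem requires a contracting filter and stationary observations, and they argue that these hypotheses cannot be weakened much. This leaves out the random-walk signals common in tracking. We determine how far such a theorem can be extended.

**Summary of contributions**: Firstly, we prove time-uniform approximation for nonlinear filters with fading memory when the observations have one stochastic trend (Theorem 1). Secondly, we prove a lower bound for signals that spread in two or more dimensions (Theorem 2). It holds for every observation model, and for every recursive estimator that performs boundedly many exact arithmetic operations and comparisons per step. Thirdly, we combine these results to classify all detectable and stabilisable linear-Gaussian models (Theorem 3). When the signal is unstable, the worst-case network size on horizon $T$ is $\exp(hT/2+o(T))$, where $h$ is the sum of $\log|\lambda|$ over the unstable eigenvalues.

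**Background and related work**: The closest results are those of Bishop and Bonilla (2023) and Bishop (2022). Both assume stationary inputs, with an extension to stable linear models. Gonon and Ortega (2020) treat stationary stochastic inputs, Hanson and Raginsky (2020) treat bounded inputs, and Chen et al. (2023) treat finite-dimensional filters under stability conditions. We know of no earlier classification of the kind given here.

Our construction stores a symbol sequence in a real number, following Siegelmann and Sontag (1994), and updates overlapping copies of the state, in the spirit of Branicky (1995). Abadie et al. (2026) and Huang et al. (2026) use related encodings to approximate a function at one input from a compact set, with accuracy improving over time. Here the input moves through an unbounded set, and an accurate answer is due at every step.

The capacity of a fixed ReLU RNN grows at most linearly with its running time (Goldberg and Jerrum, 1995; Koiran and Sontag, 1998). Huang et al. (2026) combine this fact with randomly signed bumps to obtain lower bounds, and Theorem 2(a) is a version of that standard argument. It cannot decide the planar case, because a planar walk spreads over an area that is also linear in time. Our main step, Theorem 2(b), applies the capacity bound at a random time scale. It draws on the counting of continuations for real-time machines (Hartmanis and Stearns, 1965; Hennie, 1966) and on the splitting construction of Nummelin (1978).

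## 2 THE FILTERING PROBLEM

Let $(X_t)_{t\ge0}$ be a Markov chain on $\mathbb R^{d_x}$ with kernel $\mathsf K$. Given this chain, the observations $Y_t\in\mathbb R^{d_y}$, $t\geq1$, are independent, and the law of $Y_t$ depends only on $X_t$. We set $Y_t=0$ for $t\le0$. For a real function $\rho$ with each $\rho(X_t)$ square integrable, the optimal estimate is
$$\pi_t(\rho):=\mathbf E[\rho(X_t)\mid Y_1,\dots,Y_t].$$
Vector statistics are handled one coordinate at a time.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\operatorname{clip}_b(x):=\max\{-b,\min\{x,b\}\}$. Constants $C$ may change from line to line.

## 3 RNN-BASED AND ALGEBRAIC STATE ESTIMATORS

An RNN is a recursion
$$z_t=\widehat\Psi^\theta(z_{t-1},Y_t),\tag{3.1}$$
where $z_0$ is deterministic, $\widehat\Psi^\theta$ is a feedforward ReLU network with real parameters $\theta$, and the output $\widehat\rho_t$ is a coordinate of $z_t$. This is the class used by Bishop and Bonilla (2023). To obtain their form, store the positive and negative parts of $z_t$ in the last hidden layer.

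Feedforward ReLU networks compute exactly the continuous piecewise affine maps with finitely many pieces (Arora et al., 2018). We call these maps *PL*. RNNs can contain counters and delay lines, and can be connected in series or in parallel.

We say that $\pi_t(\rho)$ is *time-uniformly approximable* if for every $\epsilon>0$ some RNN satisfies
$$\sup_{t\ge1}\|\widehat\rho_t-\pi_t(\rho)\|_2\le\epsilon .$$

Our lower bounds cover a larger class. An *algebraic estimator* is a recursion (3.1) whose update is a finite list of instructions acting on $(\theta,z_{t-1},Y_t)$. Each instruction applies $+$, $-$, $\times$, $\div$ or $(a,b)\mapsto\mathbf 1\{a>b\}$ to two available values, with $a/0:=0$. The *size* is the number of instructions plus the dimensions of $\theta$, $z_t$ and $Y_t$. An RNN with $N$ units and non-zero weights in total has size $O(N)$. There is no restriction on the magnitude or precision of parameters or states.

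Let $\mathcal G_{N,n}$ consist of the zero function and all functions of $(y_1,\dots,y_n)$ obtained as follows: run an estimator of size at most $N$ for $n$ steps *from an arbitrary state*, and clip its final output to $[-1,1]$.

**Lemma 1.** *There is an absolute constant $C$ such that, for every probability measure $P$ and $0<\eta\le2$, the class $\mathcal G_{N,n}$ is covered by at most $(4/\eta)^{CN^2n}$ balls of radius $\eta$ in $L^2(P)$.*

*Proof.* A family of sets with $k$ real parameters, whose membership test takes $m$ arithmetic operations and comparisons, has VC dimension at most $4k(m+2)$ (Goldberg and Jerrum, 1995; Anthony and Bartlett, 1999, Theorem 8.4). Fix the instruction list, and regard both $\theta$ and the starting state as parameters. The subgraphs of the resulting functions then have VC dimension $O(N^2n)$.

A class of $[-1,1]$-valued functions whose subgraphs have VC dimension at most $D\ge1$ has covering numbers at most $(4/\eta)^{CD}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Finally, there are only $\exp(O(N\log N))$ instruction lists. ∎

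## 4 APPROXIMATION THEOREMS AND LOWER BOUNDS

### 4.1 Time-Uniform Approximation with One Stochastic Trend

**Assumption 1** (at most one trend). *There are a sign $s\in\{-1,1\}$ and a vector $\mathbf e$ with $|\mathbf e|\in\{0,1\}$ for which the following holds. Put $\tau_t:=\mathbf e^\top Y_t$, $U_t:=Y_t-\tau_t\mathbf e$ and*
$$\Lambda_t(v):=\max_{1\le n\le t}\big(|\tau_t-s^n\tau_{t-n}|-vn\big)_+ .$$
*Then $(|U_t|^2)_{t\ge1}$ is uniformly integrable, and $\sup_t\|\Lambda_t(v)\|_2\to0$ as $v\to\infty$.*

Stationary square-integrable observations satisfy this with $\mathbf e=0$. The condition on $\Lambda_t$ also holds if
$$\|\tau_t-s^n\tau_{t-n}\|_8\le C\sqrt n,\qquad 1\le n\le t.\tag{4.1}$$
Indeed, $(x-vn)_+^2\le x^8/(vn)^6$ for $x\geq0$, so $\mathbf E\Lambda_t(v)^2\le Cv^{-6}\sum_n n^{-2}$. We also record that, for all $i\ge0$,
$$|Y_{t-i}-s^i\tau_t\mathbf e|\le vi+\Lambda_t(v)+|U_{t-i}|.\tag{4.2}$$

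**Assumption 2** (fading memory). *For each $\epsilon>0$ there are an integer $m\geq1$ and a Lipschitz function $f$ with*
$$\limsup_{t\to\infty}\|\pi_t(\rho)-f(Y_t,\dots,Y_{t-m+1})\|_2\le\epsilon.$$

Contracting filters have this property, even when their state is infinite dimensional.

**Lemma 2.** *Let Assumption 1 hold. Let $S_t=\Psi_{Y_t}(S_{t-1})$ evolve in a metric space from a deterministic $S_0$. Suppose that $y\mapsto\Psi_y(S)$ is Lipschitz uniformly in $S$, and that every composition of $n$ maps $\Psi_y$ is $C\kappa^n$-Lipschitz, where $\kappa<1$. If $\|\pi_t(\rho)-\varphi(S_t)\|_2\to0$ for a Lipschitz function $\varphi$, then Assumption 2 holds.*

*Proof.* For a bounded sequence $y=(y_0,y_1,\dots)$, put $\Phi_n(y):=\varphi(\Psi_{y_0}\cdots\Psi_{y_{n-1}}(S_0))$. Then $|\Phi_{n+1}(y)-\Phi_n(y)|\le C\kappa^n(1+|y_n|)$, so $\Phi_n$ has a limit $\Phi$, and
$$|\varphi(S_t)-\Phi(Y_t,Y_{t-1},\dots)|\le C\kappa^t.$$
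Changing one input at a time gives $|\Phi(y)-\Phi(y')|\le C\sum_i\kappa^i|y_i-y_i'|$. Hence
$$f(y_0,\dots,y_{m-1}):=\Phi(y_0,\dots,y_{m-1},s^my_0,s^{m+1}y_0,\dots)$$
is Lipschitz. By (4.2), $\|Y_{t-i}-s^iY_t\|_2\le Ci$ for $i\ge1$. The upper limit in Assumption 2 is therefore at most $C\sum_{i\ge m}i\kappa^i$, which tends to zero. ∎

The next lemma lets a network follow an arbitrary Lipschitz function along the whole line. A continuous map cannot make a sharp decision to move to the next entry of a table, and a single wrong move would corrupt the table permanently. We avoid such decisions by fading neighbouring entries in and out.

**Lemma 3.** *Let $g:\mathbb R\to\mathbb R$ be Lipschitz and let $v,\eta>0$. There are a curve $\gamma:\mathbb R\to\mathbb R^{17}$ and a PL map $\Theta$ such that*
$$\Theta(\gamma(u),\Delta)=\gamma(u+\Delta)\qquad\text{for all }u\in\mathbb R,\ |\Delta|\le v,$$
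*and the last coordinate $\tilde g$ of $\gamma$ satisfies $\sup|\tilde g-g|\le\eta$.*

*Proof.* By rescaling, take $v=1$. Choose a positive integer $M\ge2\operatorname{Lip}(g)/\eta$. Round the values of $g$ on $M^{-1}\mathbb Z$ to the nearest multiple of $\eta$, and let $\tilde g$ be the linear interpolant. Then $|\tilde g-g|\le\eta$.

Consider the functions $x\mapsto\tilde g(k+x)-\tilde g(k)$ on $[-2,2]$, for $k\in\mathbb Z$. Their values at the knots lie in a bounded subset of $\eta\mathbb Z$, so only finitely many occur. List them as $g_0,\dots,g_{I-1}$, extended to PL functions on $\mathbb R$, and let $a_k$ be the index occurring at $k$.

*Encoding.* With $b:=2I$, define $p_k=(p_k^+,p_k^-)\in[0,1)^2$ by
$$p_k^+:=\sum_{i\ge0}\frac{2a_{k+i}}{b^{i+1}},\qquad p_k^-:=\sum_{i\ge0}\frac{2a_{k-1-i}}{b^{i+1}}.$$
Let $\lambda$ be a PL function equal to $a$ on $[2a,2a+1]$ for each $a\in\{0,\dots,I-1\}$. Then
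$$a_k=\lambda(bp_k^+),\qquad p_{k+1}=\big(bp_k^+-2a_k,\ (2a_k+p_k^-)/b\big).\tag{4.3}$$
Symmetric formulas give $a_{k-1}$ and $p_{k-1}$. So for each $i\in\mathbb Z$ there is a PL map $\Sigma_i$ with $\Sigma_i(p_k)=p_{k+i}$ for all $k$.

*The curve.* Taking the minimum in each coordinate, set
$$\Omega(x,p):=(2-|x|)_+\wedge\big(2,\ (x+2)_+/4,\ p^+,\ p^-\big).$$
For $p\in[0,1]^2$ this vanishes when $|x|\ge2$. When $|x|\le1$, its last three coordinates equal $(x+2)/4$, $p^+$ and $p^-$. Define
$$\gamma_j(u):=\sum_{k\equiv j\ (\mathrm{mod}\ 4)}\Omega(u-k,p_k),\qquad \gamma:=(\gamma_0,\gamma_1,\gamma_2,\gamma_3,\tilde g).$$
Each sum has at most one non-zero term.

*The update.* Let $z=\gamma(u)$, and write $z_{j,1},\dots,z_{j,4}$ for the coordinates of $\gamma_j(u)$. Define PL gates with values in $[0,1]$ by
$$w_{j,a}(z):=\min\big\{2(z_{j,1}-1)_+,\ (1-|\lambda(bz_{j,3})-a|)_+\big\}.$$
If $w_{j,a}(z)>0$, then some $k\equiv j$ has $|u-k|<1$. For this $k$,
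$$x:=u-k=4z_{j,2}-2,\qquad p_k=(z_{j,3},z_{j,4}),\qquad a_k=a.$$
Consequently, for $|\Delta|\le1$,
$$\gamma_{j'}(u+\Delta)=\sum_{|i|\le3,\ j+i\equiv j'}\Omega\big(x+\Delta-i,\Sigma_i(p_k)\big),$$
$$\tilde g(u+\Delta)-\tilde g(u)=g_a(x+\Delta)-g_a(x).$$
Moreover, an integer $k$ nearest to $u$ gives a gate equal to $1$.

Let $c$ be any of the 17 scalar quantities on the left of these two formulas. It satisfies $|c|\le B$ for a constant $B$, and it equals a PL function $c_{j,a}(z,\Delta)$ whenever $w_{j,a}(z)>0$. Therefore
$$c+B=\max_{j,a}\min\big\{(c_{j,a}(z,\Delta)+B)_+,\ 2Bw_{j,a}(z)\big\}.$$
Indeed, no term exceeds $c+B$, and a gate equal to $1$ attains it. These formulas, with $\tilde g(u)$ added to the last, define $\Theta$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, $\pi_t(\rho)$ is time-uniformly approximable.*

*Proof.* *Step 1: following the trend at bounded speed.* The network computes
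$$u_0=0,\qquad \Delta_t=\operatorname{clip}_v(\tau_t-su_{t-1}),\qquad u_t=su_{t-1}+\Delta_t.$$
We claim that $|\tau_t-u_t|\le\Lambda_t(v)$. Multiplying both sequences by $s^t$ reduces the claim to $s=1$. Suppose $\tau_t>u_t$, and let $t-n\geq0$ be the last earlier time at which $\tau_{t-n}\le u_{t-n}$. Each of the following $n$ increments equals $v$. Thus $u_t\ge\tau_{t-n}+vn$, which gives the claim. The case $\tau_t<u_t$ is symmetric.

For any curve from Lemma 3, the network can maintain both $\gamma(u_t)$ and $\gamma(-u_t)$ exactly, because
$$\gamma(\pm u_t)=\Theta(\gamma(\pm su_{t-1}),\pm\Delta_t).$$

*Step 2: reduction to functions of one variable.* Take $m$ and $f$ from Assumption 2 with error $\epsilon/4$. Put
$$D_t:=(Y_{t-i}-s^i\tau_t\mathbf e)_{0\le i<m},\qquad \psi(u,D):=f\big((s^iu\,\mathbf e+D^{(i)})_{0\le i<m}\big).$$
Then $f(Y_t,\dots,Y_{t-m+1})=\psi(\tau_t,D_t)$. The function $\psi$ is $L$-Lipschitz for the norm $|u|+|D|_\infty$, for some $L$.

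Let $\mathcal D$ be a finite $\eta$-net of the cube $\{|D|_\infty\le2vm\}$. Apply Lemma 3 to $\psi(\cdot,d)$ for each $d\in\mathcal D$, obtaining $\tilde g_d$. By Step 1, an RNN computes
$$O_t:=\min_{d\in\mathcal D}\big\{\tilde g_d(u_t)+L|D_t-d|_\infty\big\}.$$
The Lipschitz property gives
$$-\eta\le O_t-\psi(u_t,D_t)\le\eta+2L\min_{d\in\mathcal D}|D_t-d|_\infty .$$
Using (4.2) and Step 1,
$$|O_t-\psi(\tau_t,D_t)|\le(1+2L)\eta+3L\Lambda_t(v)+2L\sum_{i<m}(|U_{t-i}|-v)_+.$$
For large $v$ and small $\eta$, the right side has $L^2$ norm at most $\epsilon/4$ for every $t$. Hence $\|O_t-\pi_t(\rho)\|_2\le\epsilon$ for all $t$ beyond some $t_0$.

*Step 3: the initial times.* For $n\le t_0$, the difference $\pi_n(\rho)-O_n$ is a square-integrable function of $Y_1,\dots,Y_n$. Bounded PL functions are dense in $L^2$ of any Borel probability measure on a Euclidean space. So we may choose PL functions $\zeta_n$, bounded by a common $B$, that approximate these differences within $\epsilon$. Using a counter and a delay line, output
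$$\widehat\rho_t:=O_t+\sum_{n\le t_0}\operatorname{clip}_{B(1-|t-n|)_+}\big(\zeta_n(Y_{t-n+1},\dots,Y_t)\big).$$
Only the term $n=t$ can be non-zero, so the error is at most $\epsilon$ at every time. ∎

### 4.2 A Lower Bound for Spreading Signals

Let $(Q_k)$ be a countable measurable partition of the signal space, and fix measurable functions $0\le\chi_k\le\mathbf 1_{Q_k}$. For independent uniform signs $\xi=(\xi_k)$, define
$$\rho_\xi:=\sum_k\xi_k\chi_k,\qquad\beta_t:=\sup_k\mathbf P(X_t\in Q_k).$$
We bound the correlation
$$\mathcal R_t(N,\xi):=\sup\big|\mathbf E[\rho_\xi(X_t)\operatorname{clip}_1(\widehat\rho_t)]\big|,$$
where the supremum is over algebraic estimators of size at most $N$. The signs are fixed inside $\mathbf E$, so the estimator may be chosen with full knowledge of $\xi$ and $t$. We write $\mathbf E_\xi$ and $\mathbf P_\xi$ for averaging over the signs.

**Assumption 3** (spreading). *There are $A>0$, $q\in(0,1)$ and an integer $n_0\geq1$ such that, for every $n\ge n_0$, some Markov kernel $\nu_n$ satisfies*
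$$\mathsf K^n(x,\cdot)\ge q\,\nu_n(x,\cdot),\qquad(\nu_n\mathsf K^n)(x,Q_k)\le\frac1{An}\qquad\text{for all }x,k.$$

The probability $q$ may be extremely small compared with $1/A$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every observation model.*

*(a) $\mathbf E_\xi\mathcal R_t(N,\xi)\le CN\sqrt{t\beta_t}$.*

*(b) Under Assumption 3, for $t\ge n_0$,*
$$\mathbf E_\xi\mathcal R_t(N,\xi)\le\frac{CN}{\sqrt A}+(1-q)^{\lfloor\log_2(t/n_0)\rfloor}.$$

*(c) $\mathbf P_\xi(\mathcal R_t>\mathbf E_\xi\mathcal R_t+\eta)\le\exp(-\eta^2/(2\beta_t))$ for every $\eta>0$.*

*Proof.* *Step 1: one time scale.* Let $(X,\mathbf Y)$ have any joint law, where $\mathbf Y$ is a string of $n$ inputs and $\mathbf P(X\in Q_k)\le\beta$ for all $k$. We show that
$$\mathbf E_\xi\sup_{g\in\mathcal G_{N,n}}\big|\mathbf E[\rho_\xi(X)g(\mathbf Y)]\big|\le CN\sqrt{n\beta}.\tag{4.4}$$
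The inner expectation is $\sum_k\xi_kc_k(g)$, with $c_k(g):=\mathbf E[\chi_k(X)g(\mathbf Y)]$. By Cauchy–Schwarz on each cell,
$$\sum_k|c_k(g)-c_k(g')|^2\le\beta\,\|g(\mathbf Y)-g'(\mathbf Y)\|_2^2.$$
This process in $g$ is thus sub-Gaussian for $\sqrt\beta$ times the $L^2$ metric, and it vanishes at $g=0$. Dudley's inequality bounds its expected absolute supremum by a constant times the integral of the square root of the log covering numbers (van der Vaart and Wellner, 1996, Corollary 2.2.8). By Lemma 1, this is at most
$$C\sqrt\beta\int_0^2\sqrt{N^2n\log(4/\eta)}\,d\eta .$$
This proves (4.4). Taking $n=t$ gives (a).

*Step 2: selecting a random scale.* Let $J:=\lfloor\log_2(t/n_0)\rfloor$ and $n_j:=2^{J-j}n_0$ for $1\le j\le J$. The intervals $[t-2n_j,t-n_j]$ are consecutive and lie in $[0,t]$.

Let $\alpha_j(x,x')\in[0,1]$ be a jointly measurable density of $q\nu_{n_j}(x,\cdot)$ with respect to $\mathsf K^{n_j}(x,\cdot)$. Take uniform variables $\omega_j$ on $[0,1]$, independent of each other and of everything else, and define
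$$B_j:=\{\omega_j\le\alpha_j(X_{t-2n_j},X_{t-n_j})\}.$$
Let $\mathcal H_j$ be generated by the signal and observations up to time $t-2n_j$, together with $\omega_1,\dots,\omega_{j-1}$. The Markov property gives
$$\mathbf P(B_j\mid\mathcal H_j)=q,\qquad\mathbf P(B_j\cap\{X_t\in Q_k\}\mid\mathcal H_j)\le\frac q{An_j}.\tag{4.5}$$
The event $E_j$ that none of $B_1,\dots,B_{j-1}$ occurs belongs to $\mathcal H_j$ and has probability $(1-q)^{j-1}$. None of these objects depends on $\xi$.

*Step 3: conditioning at that scale.* Write $\mathbf E_j$ for expectation under the regular conditional law given $\mathcal H_j$ and the event $B_j$. For an estimator with clipped output $O$ at time $t$, splitting according to the first $B_j$ that occurs gives
$$|\mathbf E[\rho_\xi(X_t)O]|\le(1-q)^J+\sum_{j=1}^Jq\,\mathbf E\Big[\mathbf 1_{E_j}\big|\mathbf E_j[\rho_\xi(X_t)O]\big|\Big].$$
The estimator's state at time $t-2n_j$ is $\mathcal H_j$-measurable. Under $\mathbf E_j$, therefore, $O$ is a member of $\mathcal G_{N,2n_j}$ applied to the last $2n_j$ observations. By (4.5), every cell has conditional probability at most $1/(An_j)$.

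Now take the supremum over estimators. We may restrict to a countable family whose clipped outputs are dense in $L^2$, so all suprema are measurable. Average over $\xi$, and apply Fubini's theorem and (4.4) to each conditional law. The result is
$$\mathbf E_\xi\mathcal R_t\le(1-q)^J+\sum_{j=1}^Jq(1-q)^{j-1}\,CN\sqrt{\frac{2n_j}{An_j}},$$
which proves (b).

*Step 4: concentration.* Changing $\xi_k$ changes $\mathcal R_t$ by at most $d_k:=2\mathbf P(X_t\in Q_k)$. The bounded differences inequality (McDiarmid, 1989) gives the tail bound $\exp(-2\eta^2/\sum_kd_k^2)$. It extends to countably many signs because $\sum_kd_k<\infty$. Since $\sum_kd_k^2\le4\beta_t$, part (c) follows. ∎

### 4.3 Discussion

**Why the plane is critical**: A real-valued state may hold infinitely much information, but only $O(n)$ bits of it can be used in the next $n$ steps. In that time a planar walk spreads over $O(n)$ cells. At any single time scale, a large network therefore has enough capacity for most of the possible destinations. At each scale, however, the walk has a small chance of spreading over many more cells than the network can serve. Looking back from a late time, this has almost certainly happened at some scale.

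**Limitations**: Theorem 1 uses real numbers of unlimited precision, and this cannot be avoided. For one fixed estimator, Hoeffding's inequality shows that its correlation with $\rho_\xi(X_t)$ exceeds $\eta$ in modulus with probability at most $2\exp(-\eta^2/(2\beta_t))$. For a scalar Gaussian random walk and cells of equal length, $\beta_t\le C/\sqrt t$, so these probabilities are summable. Thus, for almost every $\xi$, each member of any prescribed countable family has correlation tending to zero. This includes all networks with rational parameters and initial states.

The lower bound is a statement about universality. It does not preclude approximation of particular structured statistics.

### 4.4 The Exact Threshold: Kalman Filtering Case Study

Consider
$$X_t=\mathbf FX_{t-1}+V_t,\qquad Y_t=\mathbf HX_t+W_t,$$
where $X_0$ is Gaussian, $V_t\sim\mathcal N(0,\mathbf Q)$ and $W_t\sim\mathcal N(0,\mathbf R)$, all independent, with $\mathbf R>0$. Assume that $(\mathbf F,\mathbf H)$ is detectable and $(\mathbf F,\mathbf Q^{1/2})$ is stabilisable. Counting the eigenvalues $\lambda_i$ of $\mathbf F$ with algebraic multiplicity, put
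$$r:=\#\{i:|\lambda_i|\ge1\},\qquad h:=\sum_{|\lambda_i|>1}\log|\lambda_i|.$$
We can now state the main result.

**Theorem 3.**

*(i) If $r\le1$ and $h=0$, then $\pi_t(\rho)$ is time-uniformly approximable for every Lipschitz $\rho$.*

*(ii) Suppose instead that $r\ge2$ or $h>0$, and let $\delta\in(0,1)$. There are $a>0$ and a smooth $\delta$-Lipschitz function $\rho$, with $|\rho|\le1$ and all derivatives bounded, such that*
$$\|\pi_t(\rho)-\rho(X_t)\|_2\le\delta\qquad\text{for all }t,$$
*while for all large $t$, every algebraic estimator of size at most $aw_t$ satisfies*
$$\|\widehat\rho_t-\pi_t(\rho)\|_2\ge1-\delta.$$
*Here*
$$w_t:=\max\Big\{\sqrt{\log\log t},\ \ t^{(r-2)/4},\ \ t^{-1/2}\exp(ht/2)\Big\}.$$
*In particular, every RNN has $\liminf_t\|\widehat\rho_t-\pi_t(\rho)\|_2\ge1-\delta$.*

*(iii) For every bounded Lipschitz $\rho$ and $\epsilon>0$, there are RNNs of size $\exp(hT/2+o(T))$ whose error is at most $\epsilon$ for all $t\le T$.*

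The constant output $0$ has error at most $1$ in (ii). When $h>0$, parts (ii) and (iii) show that the exponent $h/2$ is exact. We do not claim that the rates in (ii) are sharp when $h=0$.

*Proof.* Let $\overline X_t$, $\mathbf C_t$ and $\mathbf K_t$ be the Kalman mean, covariance and gain. Under our hypotheses $\mathbf C_t\to\mathbf C$, $\mathbf K_t\to\mathbf K$, and $\mathbf A:=(\mathbf I-\mathbf K\mathbf H)\mathbf F$ has spectral radius below one (Anderson and Moore, 1979). Define $S_t:=\mathbf AS_{t-1}+\mathbf KY_t$ with $S_0=0$. Then
$$\overline X_t-S_t=\mathbf A(\overline X_{t-1}-S_{t-1})+(\mathbf K_t-\mathbf K)(Y_t-\mathbf H\mathbf F\overline X_{t-1}).$$
The innovations in the last bracket are bounded in $L^2$. For Lipschitz $\rho$, let $\varphi$ be its convolution with $\mathcal N(0,\mathbf C)$, which is also Lipschitz. It follows that
$$\|\overline X_t-S_t\|_2\to0,\qquad\|\pi_t(\rho)-\varphi(S_t)\|_2\to0.\tag{4.6}$$

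*Part (i).* By (4.6), Lemma 2 and Theorem 1, it suffices to check Assumption 1. If $r=0$, then $Y_t$ is bounded in $L^8$ and we take $\mathbf e=0$.

If $r=1$, the eigenvalue on the unit circle is simple and equals some $s\in\{-1,1\}$. Its eigenvector $x_*$ has $\mathbf Hx_*\ne0$ by detectability. Scale it so that $\mathbf e:=\mathbf Hx_*$ is a unit vector. The spectral decomposition gives $X_t=Z_tx_*+X_t'$, where the variables $Z_t-sZ_{t-1}$ are i.i.d. centred Gaussians and $X_t'$ is bounded in $L^8$. Hence $U_t$ and $\tau_t-Z_t$ are bounded in $L^8$, and (4.1) holds.

*Part (ii): growth of the signal.* Let $Z_t=\mathbf MX_t\in\mathbb R^r$ be the coordinates of the spectral projection onto the eigenvalues of modulus at least one. Then $Z_t=\mathbf GZ_{t-1}+\mathbf MV_t$, with $|\det\mathbf G|=\exp(h)$. The $n$-step noise covariance is
$$\Gamma_n:=\sum_{i<n}\mathbf G^i\mathbf M\mathbf Q\mathbf M^\top(\mathbf G^i)^\top\ \ge\sum_{i<\lfloor n/r\rfloor}\mathbf G^{ir}\Gamma_r(\mathbf G^{ir})^\top.\tag{4.7}$$
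Stabilisability gives $\Gamma_r>0$. Minkowski's inequality states that $\det^{1/r}$ is superadditive on positive semidefinite $r\times r$ matrices. Thus
$$(\det\Gamma_n)^{1/r}\ge(\det\Gamma_r)^{1/r}\sum_{i<\lfloor n/r\rfloor}\exp(2hi).$$
Since $r\ge2$ or $h>0$, there are $a_0,a_1>0$ with
$$\sqrt{\det\Gamma_n}\ge a_0\max\{n^{r/2},\exp(hn)\}\ge a_1n,\qquad n\ge r.\tag{4.8}$$
Also, $\mathbf G$ has no eigenvalue inside the unit circle, so $(\mathbf G^{ir})^\top x\not\to0$ for $x\ne0$. By (4.7), $x^\top\Gamma_nx\to\infty$ for every such $x$.

*The statistic.* Choose a smooth $\chi$, compactly supported in $(0,1)^r$, with $0\le\chi\le1$ and $\int\chi^2\ge1-\delta/4$. For $k\in\mathbb Z^r$ set
$$Q_k:=\{x:\mathbf Mx/\ell\in k+[0,1)^r\},\qquad\chi_k(x):=\chi(\mathbf Mx/\ell-k).$$
Every $\rho_\xi$ is smooth with bounded derivatives, and $\operatorname{Lip}(\rho_\xi)\le C/\ell$. As $\mathbf C_t$ is bounded, we can fix $\ell$ so large that, for all $\xi$ and $t$, we have $\operatorname{Lip}(\rho_\xi)\le\delta$ and
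$$\|\pi_t(\rho_\xi)-\rho_\xi(X_t)\|_2\le\|\rho_\xi(\overline X_t)-\rho_\xi(X_t)\|_2\le\delta/2.$$

For $k\ne0$, the $k$-th Fourier coefficient of the law of $Z_t/\ell$ modulo $\mathbb Z^r$ has modulus at most $\exp(-2\pi^2k^\top\Gamma_tk/\ell^2)\to0$. This law therefore tends to the uniform law, and $\mathbf E\rho_\xi(X_t)^2\to\int\chi^2$. By orthogonality, $\mathbf E\,\pi_t(\rho_\xi)^2\ge1-\delta/2$ for large $t$.

Clipping an estimate to $[-1,1]$ cannot increase its error. Expanding the square and using the tower property, we find for large $t$ that every estimator of size at most $N$ has
$$\|\widehat\rho_t-\pi_t(\rho_\xi)\|_2^2\ge1-\delta/2-2\mathcal R_t(N,\xi).\tag{4.9}$$

*The correlation.* We claim that for large $t$, with $C$ now depending on the model and on $\ell$,
$$\mathbf E_\xi\mathcal R_t(N,\xi)\le CN/w_t.\tag{4.10}$$
The Gaussian density bound gives $\beta_t\le\ell^r/\sqrt{\det\Gamma_t}$. If $r\ge3$ or $h>0$, then (4.10) follows from (4.8) and Theorem 2(a).

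In the remaining case, $r=2$ and $h=0$, we verify Assumption 3 with $n_0=2$. Under $\mathsf K^n(x,dx')$, the vector $\zeta:=\Gamma_n^{-1/2}(\mathbf Mx'-\mathbf G^n\mathbf Mx)$ is standard Gaussian in the plane. For $R>0$, put
$$q:=\tfrac12R^2\exp(-R^2/2),\qquad q\,\nu_n(x,dx'):=\mathbf 1\{|\zeta|\le R\}\exp\Big(\frac{|\zeta|^2-R^2}2\Big)\mathsf K^n(x,dx').$$
Then $\nu_n$ is a Markov kernel and $q\nu_n\le\mathsf K^n$. Under $\nu_n$, the point $\mathbf Mx'$ is uniform on an ellipse of area at least $\pi R^2a_1n$.

The next $n$ steps apply the area-preserving map $\mathbf G^n$ and add independent noise. Neither operation increases the supremum of the density. So Assumption 3 holds with $A=\pi a_1R^2/\ell^2$.

Take $J=\lfloor\log_2(t/2)\rfloor$ and $R^2=2\log J$. Then $q=(\log J)/J$, and Theorem 2(b) gives the bound $CN/\sqrt{\log J}+1/J$. This proves (4.10).

Choose $a$ so that $\mathbf E_\xi\mathcal R_t(aw_t,\xi)\le\delta/8$ for large $t$. Since $\beta_t\le C/t$, Theorem 2(c) and the Borel–Cantelli lemma show that, for almost every $\xi$, eventually $\mathcal R_t(aw_t,\xi)\le\delta/4$. Fix such a $\xi$. The right side of (4.9) is then at least $1-\delta\geq(1-\delta)^2$, which proves (ii).

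*Part (iii).* We use bit extraction, as in Bartlett et al. (1998) and Yarotsky (2018). Assume $|\rho|\le1$ and fix a small $\eta>0$. Work in real Jordan coordinates for $\mathbf F$. For $t\le T$, the $i$-th coordinate of $X_t$ has $L^2$ norm at most $CT^C\max\{1,|\lambda_i|\}^T$, and $S_t-X_t$ is bounded in $L^2$.

By Chebyshev's inequality, there is a box containing each $S_t$, $t\le T$, with probability at least $1-\eta$, and consisting of $n^2$ grid cubes of side $\eta$, where $n=\exp(hT/2+o(T))$. Take $n$ and the number of cubes along each axis to be powers of two. Position the grid so that no $S_t$ puts mass on a grid hyperplane.

The network computes $S_t$ exactly. Using $O(\log n)$ steep PL ramps, it extracts the binary digits of the index of the cube containing $S_t$. This is exact within the box, except on a neighbourhood of the grid hyperplanes that we make thin enough to have probability at most $\eta$ for each $t\le T$. Split the digits into two integers $i,j\in\{0,\dots,n-1\}$.

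On cube $(i,j)$, quantise $\varphi$ to accuracy $C\eta$ by a digit $a_{ij}\in\{0,\dots,I-1\}$, where $I$ is independent of $T$. Let $b=2I$. A PL function with $O(n)$ pieces maps $i$ to $\sum_{j'}2a_{ij'}b^{-j'-1}$. Applying (4.3) $n$ times recovers the whole row, and
$$a_{ij}=\sum_{j'<n}\min\{a_{ij'},\ b(1-|j-j'|)_+\}.$$
After rescaling and clipping, this is an RNN of size $O(n)$ that approximates $\varphi(S_t)$ within $C\sqrt\eta$ in $L^2$ for all $t\le T$.

For small $\eta$, (4.6) makes its error at most $\epsilon$ for $t_0<t\le T$, with $t_0$ independent of $T$. For $t\le t_0$, switch to a fixed network with bounded output, as in Step 3 of the proof of Theorem 1. Both outputs are bounded, so clipping implements the switch at a cost independent of $T$. ∎

The obstruction also applies to other common activations.

**Corollary 1.** *Replace the ReLU by any fixed Lipschitz activation, and let the recurrent state consist of hidden activations. Suppose that $r\ge3$, or that $h>0$, or that $r=2$ and the activation is bounded, as for $\tanh$. Then $\rho$ in Theorem 3(ii) can be chosen so that every such network has $\liminf_t\|\widehat\rho_t-\pi_t(\rho)\|_2\ge1-\delta$.*

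*Proof.* Fix an architecture and a bound on its parameters and initial state. Countably many such classes exhaust all networks. Inequality (4.9) and Theorem 2(c) hold for any class, so it suffices to show that $\mathbf E_\xi\mathcal R_t\to0$ for each one.

Over $n$ steps from a bounded state, the output is Lipschitz in the parameters and starting state, with constant $C^n(1+\sum_i|y_i|)$. If the last factor has $L^2$ norm $\Xi$, the covering bound of Lemma 1 holds with exponent $C(n+\log\Xi)$. For $n=t$ we have $\log\Xi\le Ct$. Thus $\mathbf E_\xi\mathcal R_t\le C\sqrt{t\beta_t}$, which tends to zero if $r\ge3$ or $h>0$.

If $r=2$, $h=0$ and the activation is bounded, then all states are bounded. Repeat the proof of Theorem 2(b) with $R$ fixed and $n_0=\lceil\sqrt t\rceil$. The conditional norms $\Xi_j$ satisfy $\mathbf E\,\Xi_j^2\le Ct^C/q$. By Jensen's inequality, the terms $\log\Xi_j$ add $O\big(J(\log t/\sqrt t)^{1/2}\big)=o(1)$ to the bound. Hence $\limsup_t\mathbf E_\xi\mathcal R_t\le C/\sqrt A$, and $A$ is arbitrary. ∎

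Instability does not obstruct the Kalman mean and covariance themselves. A ReLU network computes the linear recursion $S_t$ exactly, since $x=x_+-(-x)_+$. By (4.6) and Step 3 of the proof of Theorem 1, the pair $(\overline X_t,\mathbf C_t)$ is time-uniformly approximable for every $r$ and $h$. The unstable example of Bishop and Bonilla (2023) therefore limits their construction, but not the network class. Theorem 3(ii) gives a limit on the class.

## 5 EXAMPLE

Take $d$ independent copies of the scalar model used by Bishop and Bonilla (2023),
$$X_t=\alpha X_{t-1}+V_t,\qquad Y_t=X_t+\beta W_t,$$
with standard Gaussian noises and $\beta>0$. For a fixed accuracy $\epsilon<1$, Theorem 3 gives the following worst-case behaviour over Lipschitz statistics bounded by one.

| Signal | Network size needed on horizon $T$ |
|---|---|
| $\lvert\alpha\rvert<1$, any $d$ | bounded in $T$ for each statistic |
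| $\lvert\alpha\rvert=1$, $d=1$ | bounded in $T$ for each statistic |
| $\lvert\alpha\rvert=1$, $d=2$ | at least of order $\sqrt{\log\log T}$ |
| $\lvert\alpha\rvert=1$, $d\ge3$ | at least of order $T^{(d-2)/4}$ |
| $\lvert\alpha\rvert>1$, any $d$ | $\lvert\alpha\rvert^{dT/2+o(T)}$ |

Now let $\alpha=1$ and $d=2$, start from the steady-state covariance, and take $\rho$ from Theorem 3(ii). The statistic $(\overline X_t,\pi_t(\rho))$ is an exact three-dimensional recursive filter, with update
$$\Psi_y(m,z)=\big(\mathbf Am+\mathbf Ky,\ \varphi(\mathbf Am+\mathbf Ky)\big).$$
This map is smooth and Lipschitz, and it contracts exponentially along every observation path. The observations have stationary Gaussian increments. Yet the filter is not time-uniformly approximable. So in Theorem 2 of Bishop and Bonilla (2023), stationary observations cannot be replaced by observations with stationary increments.

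The failure can also occur for the conditional mean alone. The map $x\mapsto x+(\rho(x),0)$ is a smooth bi-Lipschitz bijection of the plane. Hence $X_t+(\rho(X_t),0)$ is a nonlinear Markov signal, observed through the same $Y_t$. Its conditional mean is $\overline X_t+(\pi_t(\rho),0)$. A network can compute and subtract $\overline X_t$ exactly, so every RNN estimate of this mean has error at least $1-\delta$ at all large times.

## 6 CONCLUSION

Time-uniform universal approximation of Bayesian filters survives one stochastic trend and fails with two. For linear-Gaussian models this gives an exact spectral criterion, and for unstable signals it gives the exact exponential cost of a finite horizon. The failure occurs with exponentially stable filters, smooth bounded statistics and unlimited numerical precision. The optimal growth of network size for marginally stable signals with two or more unit roots remains open.
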